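# Anti-Learning in the Solvable Bayesian Model of Grokking Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Seroussi and Ringel describe Grokking of addition modulo a prime $P$ as a first order phase transition in a Bayesian two layer network. Their solution uses the complete addition table and a weight decay that acts separately on each Fourier mode. We prove that, in their large-$P$ scaling, this model learns the negative of the target on held-out data. Let $\mu$ be the overlap with the target on $h$ held-out pairs, so that $\mu=1$ for a perfect predictor and $\mu=0$ for the zero predictor. Beyond the transition, a random test set with $h\ge P$ gives $\mathbb E\mu=1-\Theta(P^2/h)$. For $h=P^{2-o(1)}$ the constant is one, at every coupling. If the rescaled noise $\sigma^2P^2$ is a small enough constant, then beyond the transition a single held-out pair receives a correct-class logit of order $-P$. The results cover every mode-wise polynomial decay with nonnegative coefficients and degree at least six. We also construct a prior that is asymptotically the same in total variation and has the same full-table predictions, yet has $\mu$ close to one at strong coupling when a fixed random fraction is held out.

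## 1 Introduction

Grokking is a statement about unseen data. A network fits part of an arithmetic table, and after more training or more data it abruptly fills in the rest (Power et al., 2022). For modular addition this is accompanied by the appearance of Fourier features (Nanda et al., 2023; Gromov, 2023).

Rubin, Seroussi and Ringel (2024), henceforth RSR, explain these features by a first order transition in the Bayesian posterior. Two choices make their modular model solvable. The network is trained on all $P^2$ pairs, which plays the role of the equivalent kernel (EK) limit. The non-linear weight decay is a sum over Fourier modes, so the modes decouple. RSR read the resulting discrepancy as a test error, and they propose that finite datasets be handled through corrections to the EK limit.

Here we ask how many pairs can be removed from the table before this description fails. One might expect that a small fraction is harmless, particularly since the prior is written in the basis that solves the task. We show that one pair can be too many. We work with the exact finite-width posterior in the scaling limit of RSR, and establish the following.

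- On the full table, the mean-field prediction for the output is asymptotically exact (Claim I).
- Beyond the transition and for small $\sigma^2P^2$, every test set that meets each row, column and label class at most once has overlap $-\Theta(P)$ with the target (Claim II).
- Beyond the transition and for any fixed $\sigma^2P^2$, a random test set of size $h\ge P$ has expected overlap $1-\Theta(P^2/h)$. For $h=P^{2-o(1)}$ we obtain the exact constant at every coupling (Claim III).
- Clipping the weights far outside their typical range leaves the full-table prediction unchanged. With a fixed random fraction held out, it brings the overlap close to one at strong coupling (Claim IV).

**Prior works.** The closest lower bound is due to Mohamadi et al. (2024). They show that permutation-equivariant kernel methods need a constant fraction of the table, while quadratic networks with a large $\ell_\infty$-normalized margin generalize from $\tilde O(P^{5/3})$ pairs. Our bound concerns a network that does learn features. It extends to $P^2-1$ training pairs, and it determines the sign and order of the test overlap.

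Failures to Grok have been observed for specially structured splits (Tomàs Bernal et al., 2026; Tian et al., 2026) and for ridge regression on Fourier features (Kam et al., 2026). Competition between memorizing and generalizing features is studied by Varma et al. (2023) and Tian (2025). Posteriors shaped by rare, large neurons appear in van Meegen and Sompolinsky (2025) and Baglioni et al. (2026). We take the term anti-learning, for systematically worse-than-trivial prediction, from Kowalczyk and Chapelle (2005).

The single-neuron action, its Fourier form and the symmetry reduction are taken from RSR, who build on Seroussi et al. (2023). Product trial measures, Riesz products and Rudin–Shapiro signs are standard tools. Our contribution is the construction of neurons that profit from missing data, together with the inequality that turns this profit into a bound on the test overlap.

## 2 Model

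### 2.1 Modular algebra with held-out pairs

Let $P$ be an odd prime. The target at a pair $x=(n,m)\in\mathbb Z_P^2$ is $y(x)=e_{n+m}-\mathbf 1/P\in\mathbb R^P$. A neuron has weights $a,w,v\in\mathbb R^P$ and output
$$\phi(n,m)=a\,(w_n+v_m)^2 .$$
The network output $f$ is the sum of $N$ such outputs.

We split the table into a test set $H$ of size $h$ and a training set $\Omega$. For a set $A$ of pairs, write $\langle f,f'\rangle_A=\sum_{x\in A}f(x)\cdot f'(x)$, with norm $\|\cdot\|_A$. The subscript is omitted for the whole table. Thus $\|y\|_A^2=|A|(1-1/P)$.

### 2.2 Training the model

Let $\hat w_k=P^{-1}\sum_n w_ne^{2\pi ikn/P}$. Under the prior the neurons are independent with law $\nu\propto e^{-U}$, where the energy is
$$U(a,w,v)=\frac{N|a|^2}{2\sigma_a^2}+P\sum_{k\in\mathbb Z_P}\Big[g(|\hat w_k|^2)+g(|\hat v_k|^2)\Big].\tag{1}$$
Here $g(t)=t/2+\sum_{j\ge2}\gamma_jt^j$ is a fixed polynomial of degree at least three with all $\gamma_j\ge0$. The model of RSR is $g(t)=t/2+\gamma t^3/6$.

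Training means sampling the equilibrium distribution
$$\pi\propto\exp\big(-\|y-f\|_\Omega^2/2\sigma^2\big)\,\nu^{\otimes N}.$$
With $\bar f=\mathbb E_\pi f$, the *test overlap* is
$$\mu=\langle y,\bar f\rangle_H/\|y\|_H^2 .$$
Up to a factor $1-1/P$, this is the test average of the correct logit minus the mean logit. By Cauchy–Schwarz, the normalized test RMSE $\|\bar f-y\|_H/\|y\|_H$ is at least $|1-\mu|$. A negative $\mu$ therefore means that the network does worse than outputting zero.

### 2.3 Derivation overview

At the transition, a neuron carrying one cosine gains as much from the data as it pays in energy. Since the modes decouple, the same balance holds for a neuron carrying any set of modes, with any phases.

Take a neuron with all modes switched on. Let $w$ and $v$ have phase $\pm\pi/3$ at a chosen pair, with a random sign for each mode. The matching readout has phase $\pm2\pi/3$. This one pair then accounts for a share
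$$\cos\tfrac\pi3\,\cos\tfrac\pi3\,\cos\tfrac{2\pi}3=-\tfrac18$$
of the neuron's overlap with the entire table. If the pair is held out, the training pairs retain $9/8$ of the overlap, and the neuron beats every cosine.

Planting such neurons lowers the free energy below its mean-field value. A dual bound shows that the posterior can reach so low a free energy only by having negative overlap with the target on $H$. The complete proofs are in the Supplementary Material.

## 3 Results

**Scaling setup and effective interaction.** We use the scaling of RSR. Fix constants $\kappa,r,u>0$ and let $P\to\infty$ with
$$\sigma^2=\frac{\kappa}{P^2},\qquad \sigma_a^2=r\sigma^2,\qquad u=\frac{2\sigma_a^2P^2}{N\sigma^4}.\tag{2}$$
Thus $N=2rP^4/(u\kappa)$. Rounding $N$ changes $u$ by $O(P^{-4})$, which affects none of our estimates. Let $t_*>0$ minimize $g(t)/t^2$, and set
$$\theta_c=\frac{2g(t_*)}{t_*^2},\qquad u_c=(1+4r)^2\theta_c,\qquad \alpha_c=\sqrt{\frac{\theta_c}{u}},\qquad \alpha_*=\min\Big(\frac1{1+4r},\,\alpha_c\Big).$$
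Positive constants $c,C$ depend only on $g,\kappa,r,u$ unless stated otherwise. Inequalities are asserted for all sufficiently large $P$.

**Problem symmetries.** The prior and the target are invariant under the following maps of inputs and logit index:
$$(n,m,p)\mapsto(dn+n',\ dm+m',\ dp+n'+m'),\qquad d\neq0.\tag{3}$$
There are two orbits of triples, $p=n+m$ and $p\ne n+m$. An invariant output whose logits sum to zero is therefore a multiple of $y$.

### 3.1 The full table

**Claim I. Exactness of mean-field theory.** *If $H=\emptyset$, then $\mathbb E_\pi\|f-(1-\alpha_*)y\|^2/\|y\|^2\to0$.*

The discrepancy $\alpha_*$ is constant up to $u_c$ and decreases afterwards. This is the transition found by RSR. The term $4r$ comes from fluctuations around the trivial saddle, which they discard. The result does not depend on $\kappa$.

### 3.2 Arbitrary test sets

A *line* is a set of pairs on which $n$, $m$ or $n+m$ is fixed. For nonempty $H$ define
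$$\Delta=\frac1{3h}\sum_{\text{lines }\ell}|\ell\cap H|^2 .$$
This is the mean number of test pairs on a line through a test pair. By Cauchy–Schwarz and $|\ell\cap H|\le h$, it satisfies $\max(1,h/P)\le\Delta\le h$.

**Claim II. One missing pair can be too many.**

*(a) For all $\kappa,r,u$ and every nonempty $H$, we have $\mu\ge-C\min(P,P^2/h)$.*

*(b) Let $u>\frac{64}{81}u_c$. There is $\kappa_0=\kappa_0(g,r,u)>0$ such that, for $\kappa\le\kappa_0$ and every nonempty $H$,*
$$\mu\le C-cP/\Delta .$$

Under the hypotheses of (b), a single pair and the diagonal $\{(n,n)\}$ both have $\Delta=1$ and $\mu=-\Theta(P)$. In both cases the maps (3) that preserve $H$ are transitive on test pairs with a wrong label. So at each test pair all wrong logits of $\bar f$ are equal, and the correct answer is ranked last.

### 3.3 Random test sets

For random splits the restriction on $\kappa$ can be removed once $h\ge C\sqrt P$.

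**Claim III. The anti-learning law.** *Let $H$ be uniform among sets of size $h$, and let $\kappa,r$ be arbitrary.*

*(a) If $u\ge u_c$ and $h\ge C\sqrt P$, then $\mathbb E\mu\le1-c\min(h,P^2/h)$. In particular,*
$$1-\mathbb E\mu=\Theta(P^2/h)\qquad\text{for }P\le h\le P^2 .$$

*(b) If $h=P^{2-o(1)}$, then for every $u>0$,*
$$\mathbb E\,\mathbb E_\pi\|f-y\|_\Omega^2=o(P^2)\qquad\text{and}\qquad \mathbb E\,\Big|\frac h{P^2}(1-\mu)-1\Big|\to0 .$$

Suppose a fixed fraction $\eta\in(0,1)$ is held out. The normalized training error then vanishes at every coupling, so the kink of Claim I disappears. The test overlap tends to $-(1-\eta)/\eta$. With $90\%$ of the table used for training, the limit is $-9$.

### 3.4 A prior that the full table cannot distinguish

Let $\nu^{\rm cl}$ be $\nu$ conditioned on $\|w\|_\infty,\|v\|_\infty\le P^{1/10}$.

**Claim IV. Clipping reverses the sign.** *The total variation distance between $\nu^{\otimes N}$ and $(\nu^{\rm cl})^{\otimes N}$ tends to zero. Claim I holds for $\nu^{\rm cl}$ with the same $\alpha_*$. If $u\ge1$ and $H$ is uniform of size $h$ with $h/P^2\to\eta\in(0,1)$, then with probability tending to one the clipped model satisfies*
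$$|1-\mu|\le C(g,r,\eta)\,u^{-1/4}.$$

## 4 Discussion

The full-table transition of RSR is real, but in their scaling limit its discrepancy cannot be read as an error on held-out pairs. Claims III and IV exhibit two priors with the same limiting full-table predictions and test overlaps of opposite sign. Changing the polynomial $g$ does not help. The cause is the decoupling itself, which leaves neurons with many active modes exactly marginal.

Our statements are asymptotic and concern equilibrium. The numerical example of RSR, with $P=401$ and $N=1000$, has fewer neurons than table entries and is far from this regime. The construction behind Claim III(b) converges very slowly in $P$. We make no claim about training times, coordinate-wise weight decay, or the teacher-student model of RSR.

Two questions remain open. For large $\kappa$ we do not know the order of $\mu$ when $h\ll P$, or its sign when $h\ll\sqrt P$. We also do not know whether the constant $64/81$ is optimal.

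# Supplementary Material

In Appendices A and B the constants $c,C$ do not depend on $\kappa$, although the required size of $P$ may. All error terms there are uniform in $H$.

## A Mean field and variational bounds

Under $\nu$, the vector $w$ is centered, and its potential is $|w|^2/2$ plus a convex function. The Bakry–Émery criterion and Herbst's argument (Ledoux, 2001, Ch. 5) give
$$\mathbb E\,e^{\chi(w)-\mathbb E\chi}\le e^{\mathrm{Lip}(\chi)^2/2}\qquad\text{for every Lipschitz }\chi.\tag{4}$$
The clipping condition therefore fails with probability at most $4Pe^{-P^{1/5}/2}$. Since $N=O(P^4)$, this proves the total variation statement in Claim IV.

### A.1 The tilted neuron

For $\alpha\ge0$ define
$$\nu_\alpha\propto e^{\alpha\langle y,\phi\rangle/\sigma^2}\nu,\qquad \Lambda(\alpha)=\sigma^2N\log\mathbb E_\nu e^{\alpha\langle y,\phi\rangle/\sigma^2},\qquad V_\alpha=N\,\mathbb E_{\nu_\alpha}\|\phi\|^2 .$$
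Then $\Lambda'(\alpha)=N\mathbb E_{\nu_\alpha}\langle y,\phi\rangle$ and $\sigma^2N\,\mathrm{KL}(\nu_\alpha\|\nu)=\alpha\Lambda'(\alpha)-\Lambda(\alpha)$.

The terms $w_n^2$ and $v_m^2$ are orthogonal to $y$. Hence $\langle y,\phi\rangle=2a\cdot(w*v)^\circ$, where $*$ is cyclic convolution and $\circ$ subtracts the mean coordinate. By Parseval,
$$|(w*v)^\circ|^2=P^3S,\qquad S=\sum_{k\ne0}|\hat w_k|^2|\hat v_k|^2 .$$
Integrating out $a$ recovers the action of RSR:
$$\Lambda(\alpha)=\frac{2rP^2}{u}\,\mathcal L(u\alpha^2),\qquad \mathcal L(\theta)=\log\mathbb E_\nu e^{\theta PS}.\tag{5}$$

**Lemma 1.** *Parts (i) and (ii) hold for both $\nu$ and $\nu^{\rm cl}$.*

*(i) $\mathcal L(\theta)\to\theta$ for $0\le\theta<\theta_c$, and $\mathcal L(\theta)\to\infty$ for $\theta>\theta_c$.*

*(ii) The equation $\Lambda'(\alpha)=(1-\alpha)\|y\|^2$ has a unique solution $\alpha_P\in(0,1)$. Moreover $\alpha_P\to\alpha_*$ and $N\mathbb E_{\nu_{\alpha_P}}\phi=(1-\alpha_P)y$.*

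*(iii) For $\alpha\in\{0,\alpha_P\}$, we have $V_\alpha\le C\kappa P$ under $\nu$ and $V_\alpha=o(P^2)$ under $\nu^{\rm cl}$.*

*Proof.* (i) Under $\nu$, the variables $t_k=|\hat w_k|^2$ and $t_k'=|\hat v_k|^2$, for $1\le k\le(P-1)/2$, are independent. Their density on $[0,\infty)$ is $e^{-2Pg(t)}$ divided by a normalizing constant $(1+o(1))/P$. Thus $\mathcal L(\theta)=\frac{P-1}2\log\mathbb E\,e^{2\theta Ptt'}$.

We have $g(t)+g(t')\ge\frac{\theta_c}2(t^2+t'^2)\ge\theta_ctt'$. For $\theta<\theta_c$ it follows that
$$g(t)+g(t')-\theta tt'\ge(1-\theta/\theta_c)(t+t')/2 .$$
Rescale $t,t'$ by $1/P$ and use $e^z-1\le ze^z$. Dominated convergence gives $P\,\mathbb E[e^{2\theta Ptt'}-1]\to2\theta$, so $\mathcal L(\theta)\to\theta$. For $\theta>\theta_c$, the event that $t_1,t_1'$ lie in a small fixed neighbourhood of $t_*$ already contributes an exponentially large amount to $\mathbb E\,e^{\theta PS}$.

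Now consider $\nu^{\rm cl}$. For $\theta<\theta_c$ the upper bound carries over, because we condition on an event of probability $1-o(1)$. The lower bound follows from Jensen's inequality and $\mathbb E\,PS\to1$. This limit survives the conditioning, since the excluded event is superpolynomially rare and $PS$ has polynomially bounded second moment. For $\theta>\theta_c$, the clipping condition holds with probability $1-o(1)$ on the event used above. This follows from (4), applied to the coordinates of $w,v$ with the modes $\pm1$ removed.

(ii) The equation is the stationarity condition of the strictly concave function $\alpha-\alpha^2/2-\Lambda(\alpha)/\|y\|^2$. Its slope is positive at $0$ and negative at $1$. By (i), the function tends to $\alpha-(1+4r)\alpha^2/2$ below $\alpha_c$ and to $-\infty$ above $\alpha_c$. By concavity its maximizer tends to $\alpha_*$.

The mean output is invariant under (3). Its logits sum to zero, because the tilt does not involve $a\cdot\mathbf 1$. It is therefore a multiple of $y$, and $\Lambda'$ identifies the multiple.

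(iii) Put $\theta=u\alpha^2\le u$. Given $w,v$, the readout is Gaussian with covariance $\sigma_a^2I/N$ and mean $2\alpha\sigma_a^2(w*v)^\circ/(N\sigma^2)$. So $N\mathbb E[|a|^2\mid w,v]=\sigma_a^2P(1+2\theta S)$, and
$$V_\alpha\le8r\kappa\,\mathbb E_{\nu_\alpha}\big[(1+2\theta S)(\|w\|_4^4+\|v\|_4^4)\big].$$
Under clipping, $S\le P^{2/5}$ and $\|w\|_4^4,\|v\|_4^4\le P^{7/5}$, so $V_\alpha=O(P^{9/5})$.

Without clipping, let $R=\sum_k(|\hat w_k|^2+|\hat v_k|^2)$. Given the moduli, the phases are independent and uniform, so the conditional fourth moment of each weight is at most $3R^2$. Also $S\le R^2$. It suffices to show $\mathbb ER^4\le C$.

The couples $(t_k,t_k')$ are independent under $\nu_\alpha$, with density at most $CP^2e^{-2P(g(t)+g(t')-\theta tt')}$. For a small fixed $\delta$, we have $g(t)+g(t')-\theta tt'\ge(t+t')/4$ outside the square $[\delta,1/\delta]^2$, using $\deg g\ge3$. That region contributes $O(P^{-j})$ to $\mathbb E(t+t')^j$.

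Inside the square, $(t+t')^j\le Ctt'$ for $j\le4$. For $\alpha=\alpha_P$, the equation in (ii) and (5) give $\mathbb E\,tt'=(1-\alpha)/(4r\alpha P^2)\le C/P^2$. The same bound is immediate for $\alpha=0$. Thus $\mathbb E(t+t')^j\le C/P$ for $1\le j\le4$. The zero modes are not tilted and obey the same bound by (4). Expanding $R^4$ and using independence gives $\mathbb ER^4\le C$. ∎

### A.2 Bounds on the free energy

By the Gibbs variational principle, the posterior $\pi$ attains the minimum
$$F=\min_\rho\Big\{\sigma^2\mathrm{KL}(\rho\|\nu^{\otimes N})+\tfrac12\mathbb E_\rho\|y-f\|_\Omega^2\Big\}.$$
The same principle gives, for every $T:\mathbb Z_P^2\to\mathbb R^P$,
$$\langle T,\bar f\rangle-\sigma^2N\log\mathbb E_\nu e^{\langle T,\phi\rangle/\sigma^2}\le\sigma^2\mathrm{KL}(\pi\|\nu^{\otimes N})\le F.\tag{6}$$
From now on $\alpha=\alpha_P$, and
$$F_0=\alpha(1-\alpha)\|y\|^2-\Lambda(\alpha)+\tfrac12\alpha^2\|y\|_\Omega^2 .$$

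**Lemma 2.** *For both priors, $F-F_0\le V_\alpha/2$. For every orthogonal map $D$ of the logits,*
$$F-F_0\ge\alpha\langle Dy,\bar f\rangle_H-\alpha\langle y-Dy,y\rangle_\Omega-\alpha\|y\|_H^2+\tfrac12\mathbb E_\pi\|y-f-\alpha Dy\|_\Omega^2.\tag{7}$$

*Proof.* For the upper bound take $\rho=\nu_\alpha^{\otimes N}$. Its mean output is $(1-\alpha)y$ and its total output variance is at most $V_\alpha$.

For the lower bound take $T=\alpha Dy$ in the first inequality of (6). The prior of $a$ is rotation invariant, so the logarithmic term equals $\Lambda(\alpha)$. Add the posterior average of the identity
$$\tfrac12\|y-f\|_\Omega^2=\alpha\langle Dy,y-f\rangle_\Omega-\tfrac12\alpha^2\|y\|_\Omega^2+\tfrac12\|y-f-\alpha Dy\|_\Omega^2,$$
and subtract $F_0$. This gives (7) with the better coefficient $\alpha(1-\alpha)$ in front of $\|y\|_H^2$. ∎

**Proof of Claim I, for both priors.** With $H=\emptyset$ and $D=I$, Lemma 2 gives $\mathbb E_\pi\|f-(1-\alpha)y\|^2\le V_\alpha$. Now apply Lemma 1. ∎

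**Proof of Claim II(a).** Let $\Pi$ project onto the span of $\{y(x):x\in H\}$, and take $D=I-2\Pi$. Then $Dy=-y$ on $H$. Since $\sum_xy(x)y(x)^\top\preceq PI$, we have $\langle y-Dy,y\rangle_\Omega\le2P\min(h,P)$. Lemmas 1 and 2 yield
$$-\langle y,\bar f\rangle_H\le2P\min(h,P)+h+C\kappa P .$$
Divide by $\|y\|_H^2$. ∎

### A.3 Planting neurons

Until Appendix D the prior is $\nu$. A *doublet* consists of the two neurons $(a,w,v)$ and $(-a,w,-v)$. Its output is $4a\,w_nv_m$ and its energy is $2U(a,w,v)$.

**Lemma 3.** *Take $K\le P^3$ doublets with all weights bounded by $P^2$. Let $\mathcal E$ be their total energy and $G$ their total output. Then*
$$F\le\sigma^2\mathcal E+\tfrac12\|y-G\|_\Omega^2+C\kappa P+o(K).\tag{8}$$
*If also $K=O(P^2)$, each doublet has output norm $O(1)$, and $H\neq\emptyset$, then*
$$\alpha\|y\|_H^2(\mu-1)\le\Psi+C\kappa P+o(K),\qquad \Psi=\sigma^2\mathcal E-\alpha\langle y,G\rangle_\Omega+\tfrac12\|G\|_\Omega^2.\tag{9}$$

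*Proof.* We use a product trial measure. Each of the $2K$ planted neurons is uniform on a cube of side $P^{-C}$ about its prescribed weights. Energy and output are polynomials of fixed degree in the weights. For large $C$, this smoothing therefore changes the total energy and the expected loss by at most $1/P$.

The logarithm of the normalizing constant of $\nu$ is at most $O(P)$, by comparison with a Gaussian. Each planted neuron thus has relative entropy at most its energy plus $O(P\log P)$. After multiplication by $\sigma^2$, these errors total $O(K\log P/P)=o(K)$.

Drawing the other $N-2K$ neurons from $\nu$ gives (8). If they are drawn from $\nu_\alpha$ instead, the mean residual is $(\alpha+\delta)y-G$, where $\delta=2K(1-\alpha)/N=O(P^{-2})$. The presence of $\delta$ changes the loss by $O(1+K/P)$. Therefore $F-F_0\le\Psi+C\kappa P+o(K)$. Combining this with (7) for $D=I$ gives (9). ∎

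## B Arbitrary test sets

### B.1 Marginal doublets

Fix a base pair $x_0=(n_0,m_0)$ and put $p_0=n_0+m_0$. Choose a set $B=-B\subset\mathbb Z_P\setminus\{0\}$ and signs $s_k=-s_{-k}\in\{\pm1\}$. Define the real vectors
$$\omega_n=\frac1P\sum_{k\in B}e^{i\pi s_k/3}e^{-2\pi ikn/P},\qquad \omega'_n=(\omega*\omega)_n=\frac1P\sum_{k\in B}e^{2\pi is_k/3}e^{-2\pi ikn/P}.$$
With $\beta=8\kappa g(t_*)/\alpha_c$, consider the doublet
$$w_n=P\sqrt{t_*}\,\omega_{n-n_0},\qquad v_m=P\sqrt{t_*}\,\omega_{m-m_0},\qquad a_p=\frac{\beta\,\omega'_{p-p_0}}{4P^2t_*}.$$
Its output is $\psi_p(n,m)=\beta\,\omega'_{p-p_0}\omega_{n-n_0}\omega_{m-m_0}$. The logits sum to zero, so $y(x)\cdot\psi(x)$ is the correct logit at $x$.

Let $b=|B|/P=|\omega|^2=|\omega'|^2$. By (1) and (2), the doublet's energy times $\sigma^2$ is
$$b\Big[4\kappa g(t_*)+\frac{\beta^2}{8u\kappa t_*^2}\Big]=8\kappa g(t_*)\,b .$$
In summary,
$$\sigma^2\cdot\text{energy}=\alpha_c\beta b,\qquad \langle y,\psi\rangle=\beta b,\qquad \|\psi\|^2=\beta^2b^3.\tag{10}$$

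We now randomize the doublet. Let $Q$ be a probability vector on $\mathbb Z_P$ whose transform $q_k=\sum_nQ_ne^{2\pi ikn/P}$ lies in $[0,1]$. For $1\le k\le(P-1)/2$, put $\pm k$ into $B$ with probability $q_k$ and choose $s_k$ uniformly, all independently.

**Lemma 4.** *In coordinates centered at $(n_0,m_0,p_0)$,*
$$\beta^{-1}\mathbb E\psi_p(n,m)=-\tfrac18Q_pQ_nQ_m+Q_pM^1_{nm}+Q_nM^2_{pm}+Q_mM^3_{pn}+M^0_{pnm}.$$
*The matrices $M^1,M^2,M^3$ have entries $O(P^{-1})$ and Frobenius norm $O(P^{-1/2})$. The tensor $M^0$ has entries $O(P^{-2})$ and Frobenius norm $O(P^{-1})$. The implied constants are absolute.*

*Proof.* The means are $\mathbb E\omega=\frac12(Q-\mathbf 1/P)=-\mathbb E\omega'$. After centering, $\omega$ and $\omega'$ are sums over $k$ of independent terms. The $k$th terms have entries $O(1/P)$ and lie in the plane of the modes $\pm k$. These planes are mutually orthogonal.

The centered second and third moments are therefore orthogonal sums over $k$. They obey the bounds stated for the matrices and for $M^0$, respectively. Expand the triple product about the means. The terms that contain $\mathbf 1/P$ obey the same bounds, since this vector has entries $1/P$ and norm $P^{-1/2}$. ∎

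### B.2 Proof of Claim II(b)

Take $Q=e_0$, so that $b=1-1/P$, and choose $x_0$ uniformly in $H$.

In Lemma 4, the first term is supported at $x_0$. The next three terms affect the correct logit only on the three lines through $x_0$. On average these lines contain $3\Delta$ test pairs, counted with multiplicity. Using $h\le P\Delta$ for the last term, we find $\mathbb E\langle y,\psi\rangle_H=\beta[-\frac18+O(\Delta/P)]$. By (10),
$$\mathbb E\langle y,\psi\rangle_\Omega\ge\beta\big(\tfrac98-C\Delta/P\big).$$

Next we bound the mean output on $\Omega$, where the first term vanishes. The $M^1$ terms of base pairs with different sums are orthogonal. The same holds for $M^2$ with different rows and for $M^3$ with different columns. The triangle inequality within each line gives
$$\|\mathbb E\psi\|_\Omega^2\le C\beta^2\Big(\frac{1}{h^2P}\sum_\ell|\ell\cap H|^2+\frac1{P^2}\Big)\le\frac{C\beta^2\Delta}{hP}.$$

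Plant $K$ independent copies of this doublet. Since $\mathbb E\|G\|_\Omega^2\le K\beta^2+K^2\|\mathbb E\psi\|_\Omega^2$,
$$\mathbb E\Psi\le K\beta\Big[\alpha_c-\tfrac98\alpha+\frac{C\Delta}P+\frac\beta2+\frac{CK\beta\Delta}{hP}\Big].\tag{11}$$
The hypothesis $u>\frac{64}{81}u_c$ says exactly that $5\varepsilon:=\frac98\alpha_*-\alpha_c$ is positive. Choose $c_1>0$ with $Cc_1\le\varepsilon$, and take $\kappa$ small enough that $\beta\le\varepsilon$.

Suppose $\Delta\le c_1P$. Let $K=\lfloor c_1hP/(\beta\Delta)\rfloor$, which tends to infinity and is $O(P^2)$. For large $P$ the bracket in (11) is at most $-2\varepsilon$. Averaging (9) gives
$$\alpha\|y\|_H^2(\mu-1)\le-\varepsilon c_1hP/\Delta+C\kappa P .$$
Since $h\ge\Delta$, the last term is at most half the size of the first when $\kappa$ is small. Hence $\mu\le1-cP/\Delta$.

If $\Delta>c_1P$, then $h>c_1P$, and (9) with $K=0$ gives $\mu\le C$. The claim follows after enlarging $C$. ∎

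## C Random test sets

Constants may now depend on $\kappa$. We prove part (b) of Claim III first.

### C.1 Proof of Claim III(b)

The main step is to show that fitting the training set is asymptotically free:
$$\mathbb EF=o(P^2).\tag{12}$$

Hold out each pair independently with probability $\eta=h/(2P^2)$. This set can be coupled to lie inside $H$ with probability $1-o(1)$. Removing training pairs cannot increase $F$, and (8) with $K=0$ shows that $F=O(P^2)$ always. It therefore suffices to prove (12) for the independent split.

**Blocks.** Fix a power of two $L$. There are signs $s_0,\dots,s_{L-1}$ with $|\sum_js_jz^j|^2\le2L$ for all $|z|=1$ (the Rudin–Shapiro signs; Rudin, 1959).

A *block* is a triple $(n,m,d)$ with $d\ne0$. Its *cells* are the pairs $(n+id,m+jd)$ for $0\le i,j<L$, and cell $(i,j)$ has sign $s_is_j$. Its *window* is $W=\{n+m+ld:0\le l\le2L-2\}$. There are $L_+\ge L^2/2$ positive cells. To the block we attach the doublet
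$$w=\frac P{\sqrt L}\sum_is_ie_{n+id},\qquad v=\frac P{\sqrt L}\sum_js_je_{m+jd},\qquad a=\frac{\mathbf 1_W}{4\sqrt L\,P^2}.$$
It outputs $s_is_jL^{-3/2}\mathbf 1_W$ at cell $(i,j)$, and zero off the block. We have $|\hat w_k|^2,|\hat v_k|^2\le2$ and $|a|^2\le1/(8P^4)$. Its energy times $\sigma^2$ is therefore at most $4\kappa g(2)+1/(4u\kappa)$, independently of $L$.

Call a block *admissible* if all its negative cells are held out. This has probability $q=\eta^{L^2-L_+}=P^{-o(1)}$. Plant each admissible block independently with probability
$$\lambda=\frac{L^{3/2}}{(P-1)L_+q}=P^{-1+o(1)} .$$
Then $K\le P^3$ always, and $\mathbb EK=P^2L^{3/2}/L_+\le2P^2/\sqrt L$.

**Training error.** Fix a pair $x$. It is a positive cell of exactly $(P-1)L_+$ blocks. For these blocks $\mathsf b$, let $I_{\mathsf b}$ indicate planting, and set
$$G^+(x)=L^{-3/2}\sum_{\mathsf b}I_{\mathsf b}\mathbf 1_{W_{\mathsf b}} .$$
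If $x\in\Omega$, it is not a negative cell of any admissible block, so $G(x)=G^+(x)$. We have $\sum_{\mathsf b}\mathbb EI_{\mathsf b}=L^{3/2}$, and $\mathbb EI_{\mathsf b}I_{\mathsf b'}\le\lambda\,\mathbb EI_{\mathsf b}$ for $\mathsf b\ne\mathsf b'$.

Every one of these windows contains the correct label of $x$, so the correct logit of $G^+(x)$ has mean one. Two indicators are independent unless their blocks share a second cell. Two cells and their positions determine a block, so each block has $O_L(1)$ such neighbours. The variance of the correct logit is thus at most $(1+o(1))L^{-3/2}$.

A given wrong label lies in only $O_L(1)$ of the windows, because its offset from the correct label is $ld$ with $0<|l|<2L$. The second moments of the wrong logits therefore sum to at most $(1+o(1))(2L-2)L^{-3/2}$. Altogether,
$$\mathbb E|G^+(x)-y(x)|^2\le2/\sqrt L+o(1).$$
By (8), $\limsup\mathbb EF/P^2\le C/\sqrt L$ with $C$ independent of $L$. This proves (12).

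**Test overlap.** Since $\mathbb E_\pi\|f-y\|_\Omega^2\le2F$, the first assertion of the claim follows. It implies $\langle y,\bar f\rangle_\Omega=\|y\|_\Omega^2+o(P^2)$ in $L^1$.

Apply (6) with $T=\pm\delta y$ for fixed $0<\delta<\alpha_c$. By (5) and Lemma 1(i),
$$|\langle y,\bar f\rangle|\le F/\delta+(2r+o(1))\delta P^2 .$$
As $\delta$ is arbitrary, $\mathbb E|\langle y,\bar f\rangle|=o(P^2)$. Subtracting the training part gives $\langle y,\bar f\rangle_H=-\|y\|_\Omega^2+o(P^2)$ in $L^1$. Equivalently, $(1-\mu)\|y\|_H^2=\|y\|^2+o(P^2)$. ∎

### C.2 Proof of Claim III(a)

For large $\kappa$, the term $\beta/2$ in (11) outweighs the gain from one test pair. We overcome it with doublets that have fewer active modes and gain from many test pairs at once. Fix an integer $J\ge128\beta/\alpha_c$ and put $\varepsilon=4^{-J}$.

**Construction.** Draw independent uniform pairs $X_1,\dots,X_h$. Complete the set of their values to a set $H$ of size $h$, uniformly at random. By symmetry $H$ is uniform.

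Each doublet independently picks an ordered list of $J+1$ distinct indices, uniformly at random. Call the corresponding pairs $x_j=(n_j,m_j)$, $0\le j\le J$, its *anchors*. Use Appendix B.1 with base $x_0$ and with $Q$ the law of
$$\sum_{j=1}^J\big[\xi_j(n_j-n_0)+\xi_j'(m_j-m_0)\big].\tag{13}$$
Here the $\xi_j,\xi_j'$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Each $q_k$ is a product of squared cosines, so it lies in $[0,1]$. Let $\psi'$ be $\psi$ with its values at the anchors set to zero. Then $\psi'=\psi$ on $\Omega$.

**Gain.** With probability $1-O(1/P)$, the $9^J$ sums in (13) are distinct. On this event the anchors are distinct, and for $j\ge1$,
$$Q_0=\varepsilon,\qquad Q_{n_j-n_0}=Q_{m_j-m_0}=\varepsilon/2,\qquad Q_{n_j+m_j-p_0}=\varepsilon/4 .$$
Given the anchors, $b$ has mean $Q_0-1/P$ and variance $O(1/P)$. So $\mathbb Eb\to\varepsilon$ and $\mathbb Eb^3\to\varepsilon^3$. By Lemma 4, the mean correct logit is $-\beta\varepsilon^3/128+O(1/P)$ at each $x_j$ with $j\ge1$, and it is negative at $x_0$.

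Given the doublet and its anchors, all other pairs are held out with one common probability, which is at most $h/P^2$. Also $|\langle y,\psi'\rangle|\le C$ always. Using (10),
$$\mathbb E\langle y,\psi\rangle_\Omega\ge\beta\big(\varepsilon+J\varepsilon^3/128\big)-Ch/P^2-o(1).\tag{14}$$

**Interference.** For two different doublets we claim that
$$\mathbb E\langle\psi_1',\psi_2'\rangle\le C/\min(h,P)^2.\tag{15}$$
Condition on their lists of indices. There are three cases.

*No shared index.* The doublets are independent. The mean $\mathbb E\psi'$ is invariant under (3) and its logits sum to zero, so it is a multiple of $y$. Since $|\langle y,\psi'\rangle|\le C$, its squared norm is $O(P^{-2})$.

*One shared index.* This case has probability $O(1/h)$. Given all anchors, the doublets are independent. By Lemma 4, the conditional mean of $\psi_i'$ is $T_i+R_i$. Here $T_i$ is the $Q\otimes Q\otimes Q$ term with the anchors removed, which has $\ell_1$ norm $O(1)$. The remainder $R_i$ has entries $O(1/P)$ and norm $O(P^{-1/2})$. Every inner product involving a remainder is therefore $O(1/P)$.

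Let $x_*$ be the shared anchor. For a pair $x$ in the support of $T_i$, each coordinate of $x-x_*$ is one of $O(1)$ linear forms in the offsets of the other anchors of doublet $i$ from $x_*$. These offsets are independent and uniform, across both doublets. Since $x_*$ has been removed, the supports can meet only if a nonzero form of the first doublet takes the same value as a form of the second. That has probability $O(1/P)$. Hence $\mathbb E|\langle T_1,T_2\rangle|=O(1/P)$, and this case contributes $O(1/(hP))$.

*Two or more shared indices.* This case has probability $O(h^{-2})$, and the inner product is at most $\beta^2$.

Adding the three cases proves (15).

**Conclusion.** We have $\|G\|_\Omega\le\|\sum_i\psi_i'\|$. Also $\alpha\to\alpha_c$, because $u\ge u_c$. Equations (10), (14) and (15) give
$$\mathbb E\Psi\le K\Big[-\frac{\alpha_c\beta J\varepsilon^3}{128}+\frac{\beta^2\varepsilon^3}2+\frac{Ch}{P^2}+\frac{CK}{\min(h,P)^2}+o(1)\Big].$$
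By the choice of $J$, the first two terms sum to at most $-\beta^2\varepsilon^3/2$. Take $c_1$ small, assume $h\le c_1P^2$, and let $K=\lfloor c_1\min(h,P)^2\rfloor$. Averaging (9) yields
$$\alpha\|y\|_H^2(\mathbb E\mu-1)\le-c\min(h,P)^2+CP .$$
The last term is absorbed once $h$ exceeds a large multiple of $\sqrt P$. Dividing by $\alpha\|y\|_H^2\le h$ gives $\mathbb E\mu\le1-c\min(h,P^2/h)$.

For $h>c_1P^2$ the same bound follows from part (b). The matching bound for $h\ge P$ is Claim II(a). ∎

## D The clipped prior

It remains to prove the bound on $\mu$ in Claim IV. Constants in this appendix depend only on $g,r,\eta$. Put $\eta_P=h/P^2$ and $\xi_x=\mathbf 1_H(x)-\eta_P$. Define the $P\times P$ matrices
$$(M_v)_{pn}=\xi_{(n,p-n)}\,v_{p-n},\qquad M'_{pm}=\xi_{(p-m,m)} .$$

**The split.** With probability tending to one,
$$\|M_v\|_{\rm op}\le C\sqrt P\,\|v\|_\infty\ \text{ for all }v,\qquad \|M'\|_{\rm op}\le C\sqrt P.\tag{16}$$
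To see this, first hold out pairs independently with probability $\eta_P$. For unit vectors $a,w$ and $v\in\{\pm1\}^P$, Hoeffding's inequality gives $\Pr(a\cdot M_vw>t)\le e^{-2t^2}$. Take a union bound over $v$ and over $1/4$-nets of size $9^P$ for $a$ and $w$. Convexity extends the bound to all $v$, and $M'$ is treated in the same way. So (16) fails with probability at most $e^{-P}$. Conditioning on $|H|=h$, the most likely size, costs a factor of at most $P^2+1$. Fix a split satisfying (16).

**An exponential moment.** We have $\langle\xi y,\phi\rangle=a\cdot z^\circ$, where $z=2M_vw+M_{\mathbf 1}w^2+M'v^2$ and squares are taken entrywise. By (16),
$$Z:=\frac{|z|^2}{P^2}\le\frac{C|M_vw|^2}{P^2}+\frac{C(\|w\|_4^4+\|v\|_4^4)}P .$$
We claim that for each fixed $\lambda\ge1$ and all large $P$,
$$\log\mathbb E_{\nu^{\rm cl}}e^{\lambda Z}\le C\lambda.\tag{17}$$
By Hölder's inequality it suffices to treat the terms separately. Under $\nu^{\rm cl}$ the vectors $w,v$ are independent, and each has density at most $2$ relative to its law under $\nu$.

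For $0\preceq\Sigma\preceq I/4$, Gaussian linearization and (4) give
$$\mathbb E_\nu e^{w^\top\Sigma w}\le\det(I-2\Sigma)^{-1/2}\le e^{2\operatorname{tr}\Sigma}.$$
For clipped $v$, the matrix $\Sigma=\lambda M_v^\top M_v/P^2$ has norm $O(\lambda P^{-4/5})$ and trace at most $\lambda|v|^2/P$. Apply the displayed bound to $w$ with this matrix, and then to $v$ with $2\lambda I/P$. The result is $\mathbb E_{\nu^{\rm cl}}e^{\lambda|M_vw|^2/P^2}\le4e^{4\lambda}$.

By (4), $\|w\|_4\le CP^{1/4}$ except with $\nu$-probability $e^{-\sqrt P/2}$. Under clipping, $\|w\|_4^4/P\le P^{2/5}$ always. Hence
$$\mathbb E_{\nu^{\rm cl}}e^{\lambda\|w\|_4^4/P}\le e^{C\lambda}+2e^{\lambda P^{2/5}-\sqrt P/2},$$
and likewise for $v$. This proves (17).

**Comparing train and test.** Since $\Lambda\ge0$, Lemmas 1 and 2 give
$$F\le\alpha\|y\|^2+o(P^2)\le Cu^{-1/2}P^2 .$$
The training overlap $\mu_\Omega=\langle y,\bar f\rangle_\Omega/\|y\|_\Omega^2$ therefore satisfies $|1-\mu_\Omega|\le\sqrt{2F}/\|y\|_\Omega\le Cu^{-1/4}$.

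Apply (6) with $T=\pm\delta\,\xi y$ and $\delta=2u^{-1/4}$. Integrating out $a$ bounds the exponential moment there by $\mathbb E\,e^{u\delta^2Z/4}$, and $u\delta^2/4=\sqrt u\ge1$. Using (17) and $\sigma^2N=2rP^2/u$,
$$|\langle\xi y,\bar f\rangle|\le F/\delta+C\delta P^2\le Cu^{-1/4}P^2 .$$
Finally, $\langle\xi y,\bar f\rangle=\eta_P(1-\eta_P)\|y\|^2(\mu-\mu_\Omega)$. Thus $|\mu-\mu_\Omega|\le Cu^{-1/4}$, and so $|1-\mu|\le Cu^{-1/4}$. ∎
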